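# Multiplicative censoring by random projections: minimax rates for tomography without compact support

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random vector of $\mathbb R^d$ is seen only through its projection on an observed, uniformly distributed subspace of dimension $q<d$. We determine, up to constants, the minimax $\mathbb L^2$-risk for its density over Sobolev balls, under any tail condition given by nondecreasing radial weights in $\mathbb L^1$ and $\mathbb L^2$. Without tail condition, $n$ observations are worth $n^{d/(2d-q)}$ direct ones. For $q=1$, the rate known for compact support holds only if the support is bounded, so it fails on Sobolev-Laguerre balls. For $q\ge2$, it holds if and only if the moment of order $d-q$ is bounded over the class. One data-driven estimator attains all these rates, and no sequential choice of the subspaces improves them.

## 1. Introduction

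Let $X_1,\dots,X_n$ be i.i.d. with unknown density $f$ on $\mathbb R^d$. We observe
$$(U_i,Y_i),\qquad Y_i=U_iX_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $U_i$ are independent, uniformly distributed orthogonal projections of rank $q\in\{1,\dots,d-1\}$, independent of the $X_i$. We set $\kappa=d-q$.

Here $|Y_i|^2$ is the product of $|X_i|^2$ and an independent $\beta(q/2,\kappa/2)$ variable. For $q=2$ and $d=2k+2$, the radial part of (1.1) is thus the multiplicative censoring model of Belomestny, Comte and Genon-Catalot (2016). Model (1.1) is also that of emission tomography, in the plane ($d=2$, $q=1$) and in space ($d=3$, $q=2$). It further describes random coefficient regression with standard Gaussian regressors, no intercept, and $q$ responses per individual.

In their correction, Belomestny *et al.* (2017) find that direct observations give the classical rates on Sobolev-Laguerre balls. Under moment conditions, they also obtain the classical upper bound for uniform censoring. This suggests that an unbounded support costs nothing in $\mathbb L^2$ once a few moments are finite. We decide when this is true in model (1.1).

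The classical rate for smoothness $s$ is
$$n^{-2s/(2s+d+\kappa)}.\tag{1.2}$$
For $q=1$, it is known on bounded domains, see Korostelev and Tsybakov (1993) and Hoderlein *et al.* (2010). The minimax theory of Johnstone and Silverman (1990) is also set on a disc. On the whole space, Cavalier (2000) and Brenner Miguel and Steck (2023) treat the pointwise risk. Integrated risks are studied by Aubry *et al.* (2009) for rapidly decreasing Wigner functions, and by Gaillac and Gautier (2022) for regressors of limited variation. With direct data, an unbounded support slows down $\mathbb L^p$ estimation for small $p$ (Juditsky and Lambert-Lacroix (2004), Goldenshluger and Lepski (2014)), but not $\mathbb L^2$ estimation on Sobolev balls. To our knowledge, the $\mathbb L^2(\mathbb R^d)$ rate in model (1.1) was not known on Sobolev balls, moment classes or Sobolev-Laguerre balls.

We obtain one formula for all these classes. In planar tomography it gives the following rates.

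| Class of smoothness $s$ | Minimax rate |
|---|---|
| bounded support | $n^{-2s/(2s+3)}$ |
| bounded moment of order $a$ | $n^{-2s/(2s+3+s/(a+1))}$ |
| Sobolev-Laguerre ball, $s\ge1$ | $n^{-2s/(2s+4)}$ |
| Sobolev ball | $n^{-2s/(3s+3)}$ |

Upper bounds are given in Section 2. Section 3 contains the lower bounds, their consequences, and the $\mathbb L^p$ rates without tail condition for $p\neq2d/q$. Proofs are in Section 4.

## 2. Upper bounds

We write $\|\cdot\|$ for the $\mathbb L^2$-norm, $f^*(\xi)=\int e^{i\xi\cdot x}f(x)dx$ and $\rho(x)=1\vee|x|$. The range of $U$ is denoted by $E$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the tuning parameters.

Let $s>0$. Let $v,w:[0,\infty)\to[1,\infty]$ be nondecreasing and equal to $1$ on $[0,1]$. We view them as radial functions on $\mathbb R^d$ and set, with $\infty\cdot0=0$,
$$|f|_{s,v,w}=\|f\|_{H^s}+\|vf\|_1+\|wf\|.$$
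A set $\mathcal F$ of densities is an **$(s,v,w)$-class** if it is bounded for this norm and contains all densities in some ball of positive radius around one of its elements $f_0$.

Sobolev balls correspond to $v=w=1$, moment conditions to $v=\rho^a$, and bounded support to weights which are eventually infinite.

### 2.1. Linear estimators

Let $c_{d,q}=|S^{d-1}|/|S^{q-1}|$. Polar coordinates give
$$\int_{\mathbb R^d}F(\xi)d\xi=c_{d,q}\,\mathbb E\int_EF(\xi)|\xi|^\kappa d\xi.\tag{2.1}$$
Hence, if $\phi\in\mathbb L^2$ and $\phi^*$ is integrable, an unbiased estimator of $\langle\phi,f\rangle$ is
$$\mathcal K\phi(U,Y)=\frac{c_{d,q}}{(2\pi)^d}\int_Ee^{-i\xi\cdot Y}\phi^*(\xi)|\xi|^\kappa d\xi.$$

The Laguerre basis of $\mathbb L^2(\mathbb R^d)$ consists of the normalized functions $\varphi(x)\propto L_j^{(l+d/2-1)}(|x|^2)H_l(x)e^{-|x|^2/2}$, where $H_l$ runs through an orthogonal basis of solid harmonics of degree $l$. We put $\deg\varphi=2j+l$. The Sobolev-Laguerre ball $W^s(D)$ is the set of densities such that
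$$\sum_\varphi(1+\deg\varphi)^s\langle f,\varphi\rangle^2\le D.$$
We always assume that the inequality is strict for some density $f_0$. The sum is equivalent to $\|f\|_{H^s}^2+\|\rho^sf\|^2$ (see [15], Chapter 2), so $W^s(D)$ is an $(s,1,\rho^s)$-class. The projection estimator is
$$\hat f^{\,L}_m=\sum_{\deg\varphi<m}\hat a_\varphi\,\varphi,\qquad\hat a_\varphi=\frac1n\sum_{i=1}^n\mathcal K\varphi(U_i,Y_i).$$

**Proposition 2.1.** *We have*
$$\inf_{m\ge1}\sup_{f\in W^s(D)}\mathbb E\|\hat f^{\,L}_m-f\|^2\asymp n^{-2s/(2s+d+2\kappa)}.$$

Compared with (1.2), the ill-posedness is paid twice. On Sobolev balls the situation is worse.

**Proposition 2.2.** *On the set of densities with $\|f\|_{H^s}\le D$, every estimator $n^{-1}\sum_iH_n(U_i,Y_i)$, with $H_n$ valued in $\mathbb L^2$, has maximal risk at least $c>0$, where $c$ does not depend on $n$.*

### 2.2. A reweighted and thresholded estimator

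For $q\ge2$, we estimate $f(x)$ only from projections which separate $x$ from the origin. Fix a smooth nondecreasing function $g$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. For a unit vector $e$, set
$$G_e(U)=g(|Ue|^2),\qquad\mu_e(\xi)=\mathbb E\,g\big(u+(1-u)B\big),\qquad u=\frac{(e\cdot\xi)^2}{|\xi|^2},$$
where $B\sim\beta((q-1)/2,\kappa/2)$. Then $\mu_e\ge\mathbb P(B\ge1/2)>0$. For $q=1$, set $G_e=\mu_e=1$.

Let $K^*$ be smooth, radial and valued in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $y\in E$ and a cut-off $\ell\ge1$, define
$$L_{e,U}(y)=\frac{c_{d,q}\,G_e(U)}{(2\pi)^d}\int_Ee^{-i\xi\cdot y}\frac{K^*(\xi)}{\mu_e(\xi)}|\xi|^\kappa d\xi,\qquad\hat f_\ell(x)=\frac{\ell^d}n\sum_{i=1}^nL_{x/|x|,U_i}\big(\ell(U_ix-Y_i)\big).$$
Dividing by $\mu_e$ to compensate for unused directions is the device of Colsher (1980). Here these directions depend on $x$.

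Let $S_\lambda(u)=\mathrm{sign}(u)(|u|-\lambda)_+$, with $S_\infty=0$. For $R\ge1$, put
$$\hat f_{\ell,R,\lambda}(x)=\hat f_\ell(x)\mathbf 1_{|x|\le4R}+S_\lambda(\hat f_\ell(x))\mathbf 1_{|x|>4R}.$$
We also write $f_\ell=\ell^dK(\ell\,\cdot)\star f$ and $\tau_R=(\rho\wedge R)^d\rho^{-q}$, and set
$$\big(T_f(R),Q_f(R)\big)=\begin{cases}(R^\kappa,\,1)&\text{if }q=1,\\ \big(\mathbb E\,\tau_R(X_1),\,\mathbb P(|X_1|>R)\big)&\text{if }q\ge2.\end{cases}$$

**Proposition 2.3.** *Let $f\in\mathbb L^2$ and $A=\ell^{d+\kappa}/n$. There are constants $c_0$ and $C$, independent of $f$, such that for $c_0\ell^d/n\le\lambda\le\infty$,*
$$\mathbb E\|\hat f_{\ell,R,\lambda}-f\|^2\le C\Big\{\|f-f_\ell\|^2+\int_{|x|>R}(f\wedge\lambda)^2+A\,T_f(R)+\frac{(AQ_f(R))^{d/q}}{\lambda^{2\kappa/q}}+\frac1n\Big\}.\tag{2.2}$$

### 2.3. Data-driven estimator and rate

Use the first half of the sample to compute $\hat f_{\ell,R,\lambda}$ for all powers of two $\ell,R\in[1,n]$ and all $\lambda\in\{\infty,1,1/2,1/4,\dots\}$ such that $\lambda\ge\ell^d\log(n)/n$. Project each of them on the functions with Fourier transform supported in $\{|\xi|\le2\ell\}$. This gives $O(\log^3n)$ candidates $\phi_j$, with cut-offs $\ell_j$. Set
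$$\mathrm{pen}(j)=\log(n)\sqrt{\ell_j^d/n},\qquad\phi_{jk}=\frac{\phi_j-\phi_k}{\|\phi_j-\phi_k\|}\quad(0/0=0).$$

Let $J$ be the smallest odd integer above $\log n$. From the second half of the sample, form $J$ disjoint blocks of size $\lfloor n/(2J)\rfloor$. Let $\hat a_{jk}$ be the median of the block averages of $\mathcal K\phi_{jk}(U_i,Y_i)$. In the spirit of Goldenshluger and Lepski (2014), we select
$$\tilde f=\phi_{\hat\jmath},\qquad\hat\jmath\in\arg\min_j\mathrm{crit}(j),\qquad\mathrm{crit}(j)=\max_k\big\{\langle\phi_{jk},\phi_j\rangle-\hat a_{jk}-\mathrm{pen}(k)\big\}+\mathrm{pen}(j).$$

The rate involves an effective radius and a variance factor. For $0<\varepsilon\le1$, let
$$R(\varepsilon)=\sup\big\{r\ge1:\ w(r)\le1/\varepsilon,\ \ v(r)r^{d/2}\le1/\varepsilon\big\},$$
$$T(R)=\begin{cases}R^\kappa&\text{if }q=1,\\ \sup\big\{\int\tau_Rh:\ h\ge0,\ \|vh\|_1\le1,\ \|wh\|\le1\big\}&\text{if }q\ge2.\end{cases}$$
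The function $\varepsilon\mapsto T(R(\varepsilon))$ is nonincreasing. We define
$$\varepsilon_n=\inf\big\{\varepsilon\in(0,1]:\ \varepsilon^{-(d+\kappa)/s}\,T(R(\varepsilon))\le n\varepsilon^2\big\}.\tag{2.3}$$

**Theorem 2.1.** *In model (1.1), for every $(s,v,w)$-class $\mathcal F$ and $n$ large enough,*
$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\lesssim\varepsilon_n^2.$$

The estimator $\tilde f$ uses no knowledge of $s$, $v$, $w$ or $\mathcal F$.

## 3. Lower bounds

### 3.1. Why is the classical rate lost?

The first reason holds for every $q$. A fibre $\{x:Ux=y\}$ which crosses a ball of radius $R$ superposes about $R^\kappa$ unit cells. Spreading the mass over such a ball therefore multiplies the integrated variance by $R^\kappa$. A moment of order $\kappa$ prevents this.

The second reason is specific to $q=1$. An oscillation is seen only through the hyperplanes tangent to its wave fronts (Quinto (1993)). Consider a thin needle, far from the origin, which points towards the origin and oscillates across its width. Essentially all the hyperplanes that detect it also cross the bulk of $f$. The needle is thus observed with the noise of the bulk, however light the tails are. For $q\ge2$, each frequency is seen by a continuum of projections, and a fixed proportion of them avoid the bulk.

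### 3.2. Matching lower bounds

A *sequential design* chooses each rank $q$ projection $U_i$ as a possibly randomized function of the previous observations. This includes (1.1), fixed designs, and i.i.d. designs with any law.

**Theorem 3.1.** *Let $\mathcal F$ be an $(s,v,w)$-class. For $n$ large enough, uniformly over sequential designs and estimators $\hat f$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\gtrsim\varepsilon_n^2.$$

Thus $\varepsilon_n^2$ is the minimax rate, adaptation costs only a constant, and the uniform design is rate optimal.

**Corollary 3.1.** *The minimax risk over an $(s,v,w)$-class $\mathcal F$ has the classical order (1.2) if and only if*

- *for $q=1$, all densities of $\mathcal F$ vanish outside a common ball;*
- *for $q\ge2$, $\sup_{f\in\mathcal F}\mathbb E|X_1|^{d-q}<\infty$.*

**Corollary 3.2.** *Let $v=\rho^a$ and $w=\rho^b$ with $a,b\ge0$, and set $\gamma=\max(a+d/2,b)$. The minimax rate is*
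$$n^{-2s/(2s+d+\kappa+s\Gamma)},\qquad\Gamma=\begin{cases}\kappa/\gamma&\text{if }q=1,\\(\kappa+d/2-\gamma)_+/\gamma&\text{if }q\ge2,\end{cases}$$
*except when $q\ge2$, $b=\kappa+d/2$ and $a<\kappa$. In that case $n$ is replaced by $n/\sqrt{\log n}$.*

On Sobolev balls ($a=b=0$), the rate is
$$N^{-2s/(2s+d)},\qquad N=n^{d/(2d-q)}.$$
This is the rate for $N$ direct observations, whatever the value of $s$.

On Sobolev-Laguerre balls ($a=0$, $b=s$), Proposition 2.1 shows that $\hat f^{\,L}_m$, with the best $m$, is rate optimal exactly when $q=1$ and $s\ge d/2$, or $q\ge2$ and $s=d/2$. The classical rate holds there only for $q\ge2$ and $s>\kappa+d/2$.

For $q=1$, even a weight of order $e^{r^2}$ replaces $n$ by $n/(\log n)^{(d-1)/2}$ in (1.2).

Finally, without tail condition, the effect of the support disappears when the index of the loss exceeds $2d/q$.

**Theorem 3.2.** *Let $1<p<\infty$ with $p\ne2d/q$, and let $p'=p/(p-1)$. Let $\mathcal F$ be the set of densities whose norm in the Besov space $B^s_{p,\infty}(\mathbb R^d)$ is at most $D>0$. In model (1.1),*
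$$\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\asymp\begin{cases}N^{-s/(sp'+d)}&\text{if }p<2d/q,\\ n^{-s/(2s+d+\kappa)}&\text{if }p>2d/q.\end{cases}$$

We do not treat $p=2d/q$, and the estimator used in Theorem 3.2 depends on $s$ and $p$.

## 4. Proofs

We denote by $P_Uu(y)=\int_{E^\perp}u(y+z)dz$, $y\in E$, the projection of a function $u$. Given $U$, the density of $Y$ is $P_Uf$.

### 4.1. Proofs of Propositions 2.1 and 2.2

**Proof of Proposition 2.1.** We have $\varphi^*=(2\pi)^{d/2}i^{\deg\varphi}\varphi$. For $0\le r<1$ and $t=(1-r)/(1+r)$, Mehler's formula reads
$$\sum_\varphi r^{\deg\varphi}\varphi(\xi)\varphi(\eta)=(\pi(1-r^2))^{-d/2}\exp\Big(-\frac t4|\xi+\eta|^2-\frac1{4t}|\xi-\eta|^2\Big).$$
Substituting $\xi+\eta=t^{-1/2}u$ and $\xi-\eta=t^{1/2}z$, we get
$$\sum_\varphi r^{\deg\varphi}\,\mathcal K\varphi(U,y)^2=\frac{C\,t^{-\kappa}}{(1-r^2)^{d/2}}\iint_{E^2}|u+tz|^\kappa|u-tz|^\kappa e^{-(|u|^2+|z|^2)/4-i\sqrt t\,z\cdot y}\,du\,dz.$$
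The integral is uniformly bounded. As $r\to1$, it tends to a positive constant for each $y$.

Let $V_m=\sum_{\deg\varphi<m}\mathbb E(\mathcal K\varphi)^2$. Taking $r=1-1/(2m)$ gives $V_m\lesssim m^{d/2+\kappa}$ uniformly in $f$. Dominated convergence and Karamata's Tauberian theorem give $V_m\sim C'm^{d/2+\kappa}$ for each $f$, with $C'>0$.

The variance term lies between $(V_m-\|f\|^2)/n$ and $V_m/n$, and the squared bias is at most $Dm^{-s}$. It remains to see that this order of bias is attained.

Let $h$ be the $\mathcal N(z,I_d)$ density with $|z|^2=4m$. Its squared coefficients, grouped by degree, are proportional to the Poisson probabilities with mean $2m$. Hence $(1-\delta)f_0+\delta h\in W^s(D)$ for $\delta=cm^{-s/2}$ and $c$ small. Either this density or $f_0$ has squared bias $\gtrsim m^{-s}$. Optimizing $m^{-s}+m^{d/2+\kappa}/n$ ends the proof. □

**Proof of Proposition 2.2.** The class contains a smooth, radial, compactly supported density $f_0$ and its translates $f_z=f_0(\cdot-z)$. Suppose that all their risks are at most $\|f_0\|^2/4$. Then
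$$\mathbb E_z\langle H_n,f_z\rangle\ge\|f_0\|^2/2,\qquad\mathbb E_z\|H_n\|^2\lesssim n.$$
Let $R$ be large. Averaging the second bound over $|z|\le4R$ gives
$$I:=\mathbb E\int_{y\in E,\,|y|\le2R}\|H_n(U,y)\|^2dy\lesssim nR^q.$$

The function $x\mapsto\int_{|z|\le R}P_Uf_z(y)f_z(x)dz$ is uniformly bounded, has support of volume $\lesssim R^\kappa$, and vanishes if $|y|>2R$. Integrate the first bound over $|z|\le R$ and apply the Cauchy-Schwarz inequality. This gives $R^d\lesssim R^{\kappa/2}R^{q/2}I^{1/2}$. Hence $R^\kappa\lesssim n$ for all large $R$, which is impossible. □

### 4.2. Proof of Proposition 2.3

Let $Z(x)=\hat f_\ell(x)-f_\ell(x)$ and $\sigma^2(x)=\mathbb EZ(x)^2$.

**Lemma 4.1.** *The variable $Z(x)$ is a sum of $n$ independent centered variables bounded by $C\ell^d/n$, and*
$$\sigma^2(x)\lesssim A\,\mathbb E|x-X_1|^{-q}.\tag{4.1}$$
*If $q\ge2$, then also*
$$\sigma^2(x)\lesssim A\,\mathbb E\big[|x-X_1|^{-q}\mathbf 1_{|x|\le4\rho(X_1)}\big]+n^{-1}\rho(x)^{-2d}.\tag{4.2}$$

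**Proof of Lemma 4.1.** Draw $\omega$ uniformly on the unit sphere of $E$. Then $\omega$ is uniform on $S^{d-1}$. Given $\omega$, the projection $U-\omega\omega^\top$ is uniform of rank $q-1$ in $\omega^\perp$. Therefore $\mathbb E[G_e(U)\mid\omega]=\mu_e(\omega)$. Polar coordinates now give $\mathbb EL_{e,U}(Uz)=K(z)$, so $Z(x)$ is centered.

The derivatives of order $k$ of $|\xi|^\kappa K^*(\xi)/\mu_e(\xi)$ are $O(|\xi|^{\kappa-k})$, uniformly in $e$. A dyadic partition of unity on $E$ and integration by parts yield
$$|L_{e,U}(y)|\lesssim\sum_{j\le1}2^{jd}(1+2^j|y|)^{-d-1}\lesssim(1+|y|)^{-d}.$$
Since $\mathbb P(|Ue|\le t)\lesssim t^q$, we have $\mathbb E(1+|Uz|)^{-2d}\lesssim|z|^{-q}$. Taking $z=\ell(x-X_1)$ proves (4.1).

Now let $q\ge2$ and $|x|>4\rho(X_1)$. If $G_{x/|x|}(U)\ne0$, then $|Ux|\ge|x|/2$ and so $|U(x-X_1)|\ge|x|/4$. Thus $\ell^d|L_{x/|x|,U}(\ell U(x-X_1))|\lesssim|x|^{-d}$, which proves (4.2). □

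Let $V=|\cdot|^{-q}\star h$, where $h\ge0$ has mass $Q$. Among sets $S$ of given volume, the integral of $|x-y|^{-q}$ is largest on a ball centered at $y$. Hence
$$\int_SV\lesssim Q|S|^{\kappa/d},\qquad\text{and consequently}\qquad|\{V>u\}|\lesssim(Q/u)^{d/q}.\tag{4.3}$$
The function $V$ is not integrable. The next lemma shows that thresholding removes the divergence without any logarithmic loss.

**Lemma 4.2.** *Let $p\ge1$ and $c_0\ell^d/n\le\lambda<\infty$, with $c_0=c_0(d,p)$ large enough. There is a nondecreasing function $\Phi$ such that*
$$\mathbb E(|Z(x)|-\lambda)_+^p\le\Phi(\sigma^2(x)),\qquad\Phi(u+u')\lesssim\Phi(u)+\Phi(u'),\qquad\Phi(u)\lesssim u^{p/2}.$$
*Moreover, if $p<2d/q$ and $V$ is as in (4.3),*
$$\int\Phi(AV(x))\,dx\lesssim\lambda^p\,(AQ/\lambda^2)^{d/q}.\tag{4.4}$$

**Proof of Lemma 4.2.** We use the stopping argument of Hoffmann-Jørgensen (1974). Fix an integer $j>\max(d,p)$. For $t\ge\lambda$, each summand of $Z(x)$ is bounded by $t'=t/(2j)$.

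Stop the partial sums each time they have moved by at least $t'$ since the previous stop. Each such move is smaller than $2t'$, so the event $|Z(x)|\ge t$ requires at least $j$ stops. By Kolmogorov's inequality, each new stop has conditional probability at most $\sigma^2(x)/t'^2$. We may therefore take
$$\Phi(u)=p\int_\lambda^\infty t^{p-1}\min\{1,(4j^2u/t^2)^j\}\,dt.$$
It satisfies $\Phi(2u)\le2^j\Phi(u)$ and $\Phi(u)\lesssim u^{p/2}$.

Since $j>d/q$, the second bound in (4.3) gives
$$\int\min\{1,(4j^2AV(x)/t^2)^j\}\,dx\lesssim(AQ/t^2)^{d/q}.$$
Integrating in $t$ proves (4.4). □

We now bound the risk on $\{|x|\le4R\}$. For $q=1$, (4.1) and (4.3) give an integrated variance $\lesssim AR^\kappa$. For $q\ge2$, we use (4.2) and
$$\int_{|x|\le4(R\wedge\rho(y))}|x-y|^{-q}dx\lesssim\tau_R(y).$$
This follows from (4.3) if $\rho(y)\le8R$, and from $|x-y|\ge\rho(y)/2$ otherwise. In both cases the integrated variance is $\lesssim AT_f(R)+1/n$.

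On $\{|x|>4R\}$, the case $\lambda=\infty$ is immediate. For $\lambda<\infty$, we use
$$|S_\lambda(u+z)-u|\le\min(|u|,2\lambda)+(|z|-\lambda)_+.\tag{4.5}$$
This is clear for $|z|\le\lambda$, and it extends to all $z$ because $S_\lambda$ is $1$-Lipschitz.

Take $u=f_\ell(x)$ and $z=Z(x)$. The first term is at most $2(f\wedge\lambda)+|f-f_\ell|$. For the second, Lemma 4.1 gives $\sigma^2\lesssim AV+n^{-1}\rho^{-2d}$ on this region, where $V$ is the potential of a function of mass $Q_f(R)$. Lemma 4.2 with $p=2$ yields the last two terms of (2.2). □

### 4.3. Proof of Theorem 2.1

**Lemma 4.3.** *For $n$ large enough, uniformly in $f\in\mathbb L^2$,*
$$\mathbb E\|\tilde f-f\|^2\lesssim\min_k\big\{\mathbb E\|\phi_k-f\|^2+\mathrm{pen}^2(k)\big\}.$$

**Proof of Lemma 4.3.** As $\phi_{kj}=-\phi_{jk}$ and $\hat a_{kj}=-\hat a_{jk}$, we have $\|\phi_j-\phi_k\|\le\mathrm{crit}(j)+\mathrm{crit}(k)$. Hence $\|\tilde f-\phi_k\|\le2\,\mathrm{crit}(k)$. Set $\Delta_j=|\hat a_{kj}-\langle\phi_{kj},f\rangle|$ and $t_j=\mathrm{pen}(j)+\mathrm{pen}(k)$. Then
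$$\mathrm{crit}(k)\le\|\phi_k-f\|+2\,\mathrm{pen}(k)+\max_j(\Delta_j-t_j)_+.$$

Condition on the first half of the sample. The Cauchy-Schwarz inequality and (2.1) give $\mathbb E(\mathcal K\phi_{kj})^2\lesssim(\ell_j\vee\ell_k)^d$. If the median errs by more than $t$, so do at least $J/2$ block averages. By Chebyshev's inequality, for $t\ge t_j$,
$$\mathbb P(\Delta_j>t)\le\Big(\frac{Ct_j^2}{t^2\log n}\Big)^{J/2}.$$
Since $t_j$ is bounded by a power of $n$, this gives $\mathbb E(\Delta_j-t_j)_+^2\le n^{-2}$ for large $n$. It remains to sum over $j$ and use $\mathrm{pen}^2(k)\ge1/n$. □

We record some facts about $R=R(\varepsilon)$. For $r<R$, we have $w(r)\le1/\varepsilon$ and $v(r)\le\varepsilon^{-1}R^{-d/2}$. Therefore
$$\|vu\|_1+\|wu\|\lesssim\|u\|/\varepsilon\qquad\text{if }u\text{ vanishes for }|x|\ge R.\tag{4.6}$$
For $q\ge2$, test the supremum defining $T$ with small multiples of $\mathbf 1_{|x|<1}$ and of $\varepsilon R^{-d/2}\mathbf 1_{|x|<R}$. For every $q$, we obtain
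$$1+\varepsilon R^{d/2+\kappa}\lesssim T(R)\le R^\kappa\le\varepsilon^{-2\kappa/d}.\tag{4.7}$$
It follows that
$$n^{-s/(2s+d+\kappa)}\lesssim\varepsilon_n\le N^{-s/(2s+d)}.\tag{4.8}$$

Take $\varepsilon=2\varepsilon_n$ and $R=R(\varepsilon)$. Choose powers of two $\ell\asymp\varepsilon^{-1/s}$ and $R'\in[R,2R)$. By (4.8), both are at most $n$ for large $n$, and $\ell$ exceeds a positive power of $n$.

By (2.3), $AT(R)\lesssim\varepsilon^2$. For $f\in\mathcal F$, we have $\|f-f_\ell\|\lesssim\varepsilon$ and $T_f(R')\lesssim T(R)$. The squared penalty is $A\ell^{-\kappa}\log^2n\lesssim\varepsilon^2$. The Fourier truncation of a candidate adds at most $\|f-f_\ell\|^2$ to its loss. It remains to choose $\lambda$. By monotonicity of the weights, one of the following cases occurs.

*Case 1: $w(r)>1/\varepsilon$ for all $r>R$.* Then $\int_{|x|>R}f^2\lesssim\varepsilon^2$, and we take $\lambda=\infty$.

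*Case 2: $v(r)\ge\varepsilon^{-1}R^{-d/2}$ for all $r>R$.* Then $\mathbb P(|X_1|>R)\lesssim\varepsilon R^{d/2}$. Take a dyadic $\lambda\le1$ with $\lambda\asymp\varepsilon R^{-d/2}$. This value is allowed for large $n$, because (4.7) gives $\ell^d/n=A\ell^{-\kappa}\lesssim\lambda\ell^{-\kappa}$. We have
$$\int_{|x|>R}(f\wedge\lambda)^2\le\lambda\,\mathbb P(|X_1|>R)\lesssim\varepsilon^2.$$
Moreover $Q_f(R')R^\kappa\lesssim T(R)$, by definition if $q=1$ and by (4.7) if $q\ge2$. Hence $AQ_f(R')\lesssim\varepsilon^2R^{-\kappa}\asymp\lambda^2R^q$. The fourth term of (2.2) is therefore $\lesssim\lambda^2R^d\asymp\varepsilon^2$.

In both cases, Proposition 2.3 and Lemma 4.3 give the result. □

### 4.4. Proof of Theorem 3.1

We use a weighted form of Assouad's lemma (see Tsybakov (2009), and Arias-Castro *et al.* (2013) for sequential designs). Below, "norm" means the norm defining $\mathcal F$.

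**Lemma 4.4.** *Let $p\ge1$. Consider functions $F\ge0$ and $u_1,\dots,u_M$, disjoint sets $I_\nu$ and numbers $\delta_\nu>0$. Put $u_\theta=\sum_\nu\theta_\nu u_\nu$ for $\theta\in\{-1,1\}^M$, and let $\pi_\nu$ be probability weights proportional to $\delta_\nu^p|I_\nu|$. Assume that:*

*(a) $\int u_\nu=0$, $\sum_\nu|u_\nu|\le F/2$, $\int F\lesssim1$, and the norms of $F$ and of all $u_\theta$ are $\lesssim1$;*

*(b) $\theta_\nu u_\theta\ge\delta_\nu$ on $I_\nu$, for all $\theta$ and $\nu$;*

*(c) $n\sum_\nu\pi_\nu\int_E(P_Uu_\nu)^2/P_UF\lesssim1$, uniformly in $U$.*

*Then, for every sequential design and every estimator,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p\gtrsim\sum_\nu\delta_\nu^p|I_\nu|.$$

**Proof of Lemma 4.4.** Set $\bar f=(1-\eta\int F)f_0+\eta F$ and $f_\theta=\bar f+\eta u_\theta$. For a small constant $\eta>0$, condition (a) shows that $f_\theta\in\mathcal F$ and $f_\theta\ge\eta F/2$.

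Let $\hat\theta_\nu$ be the sign of $\int_{I_\nu}(\hat f-\bar f)$. By (b) and Jensen's inequality,
$$\|\hat f-f_\theta\|_p^p\ge\eta^p\sum_\nu\delta_\nu^p|I_\nu|\,\mathbf 1_{\hat\theta_\nu\ne\theta_\nu}.$$

Let $\theta^\nu$ be $\theta$ with its $\nu$-th sign changed. The chain rule for the Kullback divergence and the bound $\mathrm{KL}\le\chi^2$ give
$$\sum_\nu\pi_\nu\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^\nu})\le8\eta\sum_{i=1}^n\mathbb E_\theta\sum_\nu\pi_\nu\int\frac{(P_{U_i}u_\nu)^2}{P_{U_i}F}.$$
By (c), this is at most $1/2$ for $\eta$ small. By Pinsker's inequality, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^\nu}$, averaged over uniform $\theta$ and $\nu\sim\pi$, is at most $1/2$. The same average of $\mathbb P_\theta(\hat\theta_\nu\ne\theta_\nu)$ is therefore at least $1/4$. □

Set $\varepsilon=\varepsilon_n/2$, $\ell=\varepsilon^{-1/s}$, $R=R(\varepsilon)$ and $T=T(R)$. By (2.3),
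$$n\varepsilon^2<\ell^{d+\kappa}T.\tag{4.9}$$
By (4.8), $\ell$ exceeds a positive power of $n$, and $R\lesssim\sqrt n$. Interpolation and (4.6) give the following criterion, where $k$ is a fixed integer larger than $s$:
$$u=0\text{ for }|x|\ge R,\quad\|u\|\lesssim\varepsilon,\quad\|u\|_{H^k}\lesssim\varepsilon\ell^k\quad\Longrightarrow\quad|u|_{s,v,w}\lesssim1.\tag{4.10}$$

#### The case $q\ge2$

*Step 1: the background.* Choose $h$ in the definition of $T$ with $\int\tau_Rh\ge T/2$. Let $\zeta$ be a smooth radial density which is positive exactly on $\{1/2<|x|<1\}$. Define
$$F_1(x)=\int\rho(y)^{-d}\zeta\big(x/\rho(y)\big)h(y)\,dy.$$
Then $\|F_1\|_{H^s}\le\|\zeta\|_{H^s}$. Since $v$ is nondecreasing, $\|vF_1\|_1\le\|vh\|_1\le1$. For $|x|>1$, the Cauchy-Schwarz inequality and the monotonicity of $w$ give
$$(wF_1)^2(x)\lesssim|x|^{-d}\int_{|x|\le|y|\le2|x|}(wh)^2(y)\,dy.$$
Integrating in $x$ shows that $\|wF_1\|\lesssim1$. Hence $|F_1|_{s,v,w}\lesssim1$.

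Let $H(r)=\int_{\rho\ge r}\rho^{-q}h$. This function is nonincreasing and constant on $[0,1]$. As $P_U\zeta\gtrsim1$ on $\{|y|\le3/4\}$, we have
$$P_UF_1(y)\gtrsim H(4|y|/3).$$
By Fubini's theorem,
$$\int_{|x|<R}H(|x|)\,dx\asymp\int\tau_Rh\asymp T.$$

*Step 2: the perturbations.* Take the cubes of a grid of mesh $1/\ell$ which meet $\{|x|<R/4\}$, and let $x_\nu$ be their centers. For large $n$, their diameter is at most $1/8$. For $x$ in the $\nu$-th cube, this implies
$$H(4|x|)\le H(2|x_\nu|)\le H(4|x|/3).$$

Let $\psi$ and $\bar\psi$ be smooth and compactly supported in $(-1/2,1/2)^d$, with $\int\psi=0$, $\psi\ge1$ on a smaller cube, and $\bar\psi\ge2|\psi|$. Discarding the indices for which $\delta_\nu=0$, put
$$\delta_\nu^2=\frac{\varepsilon^2H(2|x_\nu|)}T,\qquad u_\nu=\delta_\nu\psi(\ell(\cdot-x_\nu)),\qquad F=F_1+\sum_\nu\delta_\nu\bar\psi(\ell(\cdot-x_\nu)).$$
The preceding bounds give $\sum_\nu\delta_\nu^2\ell^{-d}\asymp\varepsilon^2$. The supports are disjoint, so (a) follows from (4.10), and (b) holds with $|I_\nu|\asymp\ell^{-d}$.

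Finally, $\|P_Uu_\nu\|^2\lesssim\delta_\nu^2\ell^{-d-\kappa}$, while $P_UF\gtrsim H(2|x_\nu|)$ on the support of $P_Uu_\nu$. Thus (c) follows from (4.9). Lemma 4.4 with $p=2$ gives a risk $\gtrsim\varepsilon^2$.

#### The case $q=1$

*Step 1: the needles.* Write $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{d-1}$. Choose a real Schwartz function $\psi$ with $\psi(0)=3$ and
$$\operatorname{supp}\psi^*\subset\{|\xi_1|\le1\le|\xi'|\le2\}.$$
Then $\psi$ is the Laplacian $\nabla^2\Psi$ of a Schwartz function. Let $\chi\ge0$ be smooth, equal to $1$ on $\{|x|\le3/4\}$ and compactly supported in $\{|x|<1\}$. Set
$$\psi_\ell=\nabla^2\big(\chi(16\,\cdot/\ell)\,\Psi\big).$$
This function has integral zero and vanishes for $|z|\ge\ell/16$. Every Schwartz seminorm of $\psi_\ell-\psi$ is $O(\ell^{-j})$ for all $j$.

Let $\Lambda$ be a large constant. The indices are the pairs $\nu=(r,e)$, where $r\in(\Lambda R/\ell)\mathbb Z\cap[R/4,R/2]$ and $e$ belongs to a maximal $\Lambda/(\ell R)$-separated subset of $S^{d-1}$. For fixed $\Lambda$, their number is $M\asymp\ell^dR^{d-1}$.

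Let $x^\perp$ be the component of $x$ in $e^\perp$, identified with $\mathbb R^{d-1}$. Put
$$z_\nu(x)=\Big(\frac\ell R(x\cdot e-r),\ \ell x^\perp\Big),\qquad\delta=\varepsilon R^{-d/2},\qquad u_\nu(x)=\delta\,\psi_\ell(z_\nu(x)).$$
On the support of $u_\nu$,
$$3R/16\le x\cdot e\le9R/16,\qquad|x^\perp|\le1/16,\qquad|x|\le5R/8.\tag{4.11}$$

*Step 2: conditions (a) and (b).* Suppose that $x$ lies in this support and $|z_\nu(x)|\le t$. Then
$$\big|e-x/|x|\big|\lesssim\frac t{\ell R},\qquad\big|r-|x|\big|\lesssim\frac{tR}\ell.$$
For given $x$, the number of such indices is thus at most one if $t\le c\Lambda$, and at most $C(t/\Lambda)^d$ otherwise. Here $c$ and $C$ do not depend on $\Lambda$. Summing over dyadic $t$ and using the uniform decay of $\psi_\ell$, we get, for every multi-index $\alpha$,
$$\sum_\nu|\partial^\alpha u_\nu|\lesssim\delta\,\ell^{|\alpha|}\,\mathbf 1_{|x|\le5R/8}.$$
By (4.10), condition (a) holds with
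$$F=\chi+C_1\delta\,\chi(\cdot/R),$$
for a large constant $C_1$.

Choose $r_0\le1$ such that $\psi_\ell\ge2$ on $\{|z|\le r_0\}$ for all large $\ell$, and let $I_\nu=\{|z_\nu|\le r_0\}$. For large $\Lambda$, the same count shows that these sets are disjoint and that $\sum_{\nu'\ne\nu}|u_{\nu'}|\le C\delta/\Lambda\le\delta$ on $I_\nu$. We fix such a $\Lambda$. Then (b) holds with $\delta_\nu=\delta$, the weights $\pi_\nu$ are uniform, and
$$\sum_\nu\delta^2|I_\nu|\asymp\delta^2MR\,\ell^{-d}\asymp\varepsilon^2.$$

*Step 3: condition (c).* Let $U$ project on the unit vector $\omega$. The Fourier transform of $P_Uu_\nu$ is $t\mapsto u_\nu^*(t\omega)$. Put $\tilde\omega=(R\,\omega\cdot e,\omega^\perp)$, so that $|\tilde\omega|\ge1$. Then
$$\|P_Uu_\nu\|^2=\frac{\delta^2R^2\ell^{1-2d}}{2\pi}\int_{\mathbb R}|\psi_\ell^*(t\tilde\omega)|^2dt\lesssim\delta^2R^2\ell^{1-2d}.\tag{4.12}$$

If $|\omega\cdot e|>1/R$, the line $\mathbb R\tilde\omega$ misses the support of $\psi^*$. The integral in (4.12) is then smaller than any power of $1/\ell$, hence than any power of $1/n$. Since $|P_Uu_\nu|\le P_UF$ and $R\lesssim\sqrt n$,
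$$\int\frac{(P_Uu_\nu)^2}{P_UF}\le\|P_Uu_\nu\|_1\lesssim\sqrt R\,\|P_Uu_\nu\|\lesssim\frac1n.$$

If $|\omega\cdot e|\le1/R$, then (4.11) shows that $P_Uu_\nu$ is supported in $[-5/8,5/8]$. On this interval $P_UF\ge P_U\chi\gtrsim1$. The proportion of such indices is $\lesssim1/R$, because the mesh $\Lambda/(\ell R)$ is at most $1/R$ for large $n$.

Combining the two cases with (4.9), we obtain
$$n\sum_\nu\pi_\nu\int\frac{(P_Uu_\nu)^2}{P_UF}\lesssim1+n\delta^2R\,\ell^{1-2d}=1+\frac{n\varepsilon^2}{\ell^{2d-1}R^{d-1}}\le2.$$
Lemma 4.4 ends the proof of Theorem 3.1. □

### 4.5. Proofs of the corollaries and of Theorem 3.2

**Proof of Corollary 3.1.** By (2.3), for large $n$,
$$T(R(2\varepsilon_n))\lesssim n\,\varepsilon_n^{2+(d+\kappa)/s}\lesssim T(R(\varepsilon_n/2)).$$
The rate is therefore classical if and only if $T(R(\varepsilon))$ stays bounded as $\varepsilon\to0$.

Now $R(\varepsilon)$ is bounded if and only if $v$ or $w$ is eventually infinite. This is equivalent to a common bounded support, since with finite weights a small, arbitrarily distant bump can be mixed with $f_0$. This settles the case $q=1$.

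Let $q\ge2$. We may assume that $R(\varepsilon)\to\infty$. We have $\mathbb E\tau_R(X_1)\lesssim T(R)$ on $\mathcal F$, and $\tau_R$ increases to $\rho^\kappa$. So a bounded $T$ gives bounded moments. Conversely, the function $F_1$ of Section 4.4 satisfies
$$\int|x|^\kappa F_1\ge2^{-\kappa}\int\tau_Rh\gtrsim T(R),$$
and $(1-\eta\int F_1)f_0+\eta F_1\in\mathcal F$ for a fixed $\eta>0$. So bounded moments give a bounded $T$. □

**Proof of Corollary 3.2.** Here $R(\varepsilon)=\varepsilon^{-1/\gamma}$, which gives the result for $q=1$. Let $q\ge2$.

If $b\le a+d/2$, then $T(R)\le\sup(\tau_R/v)=R^{(\kappa-a)_+}$. This order is attained by $h=c\,r^{-a-d}\mathbf 1_{|x|<r}$, with $r=1$ or $r=R$.

If $b>a+d/2$, then $v/w\in\mathbb L^2$, so that $\|vh\|_1\lesssim\|wh\|$. By duality,
$$T(R)^2\asymp\|\tau_R/w\|^2\asymp1+\int_1^Rr^{2\kappa-2b+d-1}dr.$$

In each case it remains to solve (2.3). □

**Proof of Theorem 3.2.** Take $\ell=N^{1/(sp'+d)}$ if $p<2d/q$, and $\ell=n^{1/(2s+d+\kappa)}$ otherwise. The announced rate is $\varepsilon=\ell^{-s}$.

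*Upper bound.* We use $S_\lambda(\hat f_\ell)$ with $\lambda=\ell^d/N=A^{d/(d+\kappa)}$. This exceeds $c_0\ell^d/n$ for large $n$. We have $\|f-f_\ell\|_p\lesssim\varepsilon$ and $\|f_\ell\|_1\le\|K\|_1$. By (4.5), (4.1) and Lemma 4.2,
$$\mathbb E\|S_\lambda(\hat f_\ell)-f_\ell\|_p^p\lesssim\lambda^{p-1}+\int\Phi(AV),\qquad V=|\cdot|^{-q}\star f.$$

If $p<2d/q$, then (4.4) bounds the integral by a multiple of $\lambda^{p-1}=\varepsilon^p$.

If $p>2d/q$, then $A=\varepsilon^2\le1$ and $\lambda^{p-1}\le A^{p/2}$. Define $r\in(1,p/2)$ by $1/r=2/p+\kappa/d$. The Hardy-Littlewood-Sobolev inequality gives $\|V\|_{p/2}\lesssim\|f\|_r\le1\vee\|f\|_p$. Hence $\int\Phi(AV)\lesssim A^{p/2}=\varepsilon^p$.

*Lower bound.* As $p>1$, a sufficiently spread out smooth density $f_0$ has norm less than $D$, so Lemma 4.4 applies. Take $R=\varepsilon^{-p'/d}$ if $p<2d/q$, and $R=1$ otherwise. Let $F=R^{-d}\chi(\cdot/R)$.

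On each cube of side $1/\ell$ of a grid inside $\{|x|\le R/2\}$, place the bump used for $q\ge2$ in Section 4.4, with constant height $\delta=c\,\varepsilon R^{-d/p}\le cR^{-d}$. For $c$ small, conditions (a) and (b) hold. Indeed, by interpolation, the Besov norm of $u_\theta$ is $\lesssim\ell^s\delta R^{d/p}\lesssim1$.

Since $P_UF\gtrsim R^{-q}$ on $\{|y|\le R/2\}$, the quantity in (c) is $\lesssim n\delta^2\ell^{-d-\kappa}R^q$. This equals $c^2$ for both choices of $(\ell,R)$. Lemma 4.4 gives a risk $\gtrsim\delta^pR^d\asymp\varepsilon^p$. □
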